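\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tin}{\operatorname{in}}
\newcommand{\tout}{\operatorname{out}}
\newcommand{\PACG}{\mathrm{PACG}}

\begin{document}
\begin{center}
{\large\sc Stable subdifferential determination and representation\\
by line integrals in separable reflexive spaces}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
A set $T$ of subgradients of a function $f$ stably determines $f$ in a class of functions if each member of the class that has these subgradients, up to an error $\eps$, differs from $f$ by an $\eps$-Lipschitz function. It represents $f$ if any two points are joined by almost shortest paths along which $T$ is defined almost everywhere and integrates to $f$. We prove that these two properties are equivalent on separable reflexive Banach spaces. Here $T$ consists of Fr\'echet or Hadamard subgradients given on an analytic set, and the functions are ACG$_*$ along Lipschitz paths, as all locally Lipschitz functions are. In every separable nonreflexive space, the equivalence fails for some set of Fr\'echet subgradients.

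\section{Introduction}

Two questions can be asked about a collection of subgradients of a function. The question of \textit{determination} is whether they fix the function up to an additive constant. The question of \textit{representation} is whether the function can be computed from them by integration. A positive answer to the second question usually gives a positive answer to the first. This paper is about the converse: does uniqueness force the existence of an integration formula?

For lower semicontinuous convex functions, both questions were answered by Rockafellar \cite{Roc}, and Benoist--Daniilidis \cite{BD} showed that a part of the subdifferential may suffice. For nonconvex functions, many sufficient conditions are known; see Wu--Ye \cite{WY}, Thibault--Zagrodny \cite{TZ} and the references in \cite{Las}. Thibault and Zagrodny obtain determination in a stable form: if one subdifferential is included in the $\eps$-enlargement of another, then the difference of the functions is $\eps$-Lipschitz. Lassonde \cite{Las} treats the two questions side by side. Under an upper semismoothness assumption, he reduces them to line segments, where the theory of ACG functions and the Henstock--Kurzweil integral applies. Some assumption is needed, as is shown by Benoist's Lipschitz functions with a common proximal subdifferential \cite{Ben}.

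\smallbreak
We make no semismoothness or regularity assumption, and we replace segments by Lipschitz paths. Let $X$ be a separable reflexive Banach space and let $\del$ be the Fr\'echet or the Hadamard subdifferential. Let $T\subset\del f$ be an operator whose domain $E$ is analytic, for instance Borel. When $f$ is continuous, $T$ may be its whole Fr\'echet subdifferential. We first compute exactly the ambiguity left by $T$. For every function $f$ and every $\eps\in{]}0,1]$,
\begin{multline}\label{intro1}
\sup\{h(b)-h(a): \Lip h\le1,\ T\subset\del(f+h)+\eps B_{X^*}\}\\
=\inf_\gamma\,\{\ell(\gamma\setminus E)+\eps\,\ell(\gamma\cap E)\},
\end{multline}
where $\gamma$ runs over the Lipschitz paths from $a$ to $b$ and $\ell$ denotes length (Theorem \ref{error}).

Our main result follows from this formula (Theorem \ref{main}). If $f$ is ACG$_*$ along Lipschitz paths, then $T$ stably determines $f$ if and only if any two points $a,b$ are joined by paths of length arbitrarily close to $\|b-a\|$ that lie in $E$ at almost every time. Along these paths,
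$$
f(b)-f(a)=\int_0^1\la x^*(t),\gamma'(t)\ra\,dt
\quad\text{for every choice of }x^*(t)\in T(\gamma(t)).
$$
Among separable Banach spaces, this equivalence characterizes reflexivity. Indeed, every separable nonreflexive space contains an $F_\sigma$ set that meets each path in length zero, and on which the Fr\'echet subgradients of the zero function stably determine it (Theorem \ref{converse}).

\smallbreak
The difficulty in \eqref{intro1} is that the constraint on $h$ is imposed at \textit{every} point of $E$, while $E$ is neither open nor closed. We overcome it by showing that the right-hand side of \eqref{intro1} is outer regular: it changes arbitrarily little when $E$ is replaced by a suitable open neighbourhood (Theorem \ref{outer}).

Several parts of the argument have antecedents. Line integrals of upper semicontinuous operators are used by Borwein--Moors--Wang \cite{BMW} to study the Clarke subdifferential. Functions defined by optimizing the time that a curve spends in an open set are a basic tool of Alberti--Cs\"ornyei--Preiss \cite{ACP}. For compact sets, the passage from neighbourhoods to the set itself is a compactness argument of the kind used by Bate \cite{Bat} and Aliaga--Gartland--Petitjean--Proch\'azka \cite{AGPP}. We go from compact sets to analytic sets by Choquet's capacitability argument. The new ingredient is the continuity along increasing unions which that argument requires, and this is where reflexivity is essential.

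The closest statement we know of is M\'ath\'e's announcement, reported in \cite{MP}, that purely unrectifiable Borel subsets of $\R^n$ are uniformly purely unrectifiable. We have not seen his proof. A version for separable reflexive spaces follows from our results (Subsection \ref{pu}). We also obtain a cyclic condition that is necessary and sufficient for a bounded continuous field on an analytic subset of such a space to be a uniform limit of gradients of equi-Lipschitz functions (Theorem \ref{cyclic}).

\smallbreak
The scope of the results should be made clear. Stability cannot be replaced by bare uniqueness, and paths cannot be replaced by segments, even in the plane (Subsection \ref{sharp}). We do not treat the Clarke subdifferential or nonseparable spaces. Finally, the given subgradients stand on the left of our inclusions, whereas in \cite{Las} the given function stands on the right. The two conventions agree when the property is required of all pairs of functions in a class.

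Section \ref{prelim} collects the tools. Outer regularity is proved in Section \ref{near} and the main results in Section \ref{links}. Section \ref{examples} is devoted to examples and further consequences.

\section{Links between functions and subgradients along a path}\label{prelim}

Throughout, $X$ is a separable real Banach space, $(p_i)_{i\ge1}$ is a dense sequence in $X$, and $B_{X^*}$ is the closed unit ball of the dual. Operators $T:X\rightrightarrows X^*$ are identified with their graphs, and $T\subset S+\eps B_{X^*}$ means that $T(x)\subset S(x)+\eps B_{X^*}$ for all $x$. A set is \textit{analytic} if it is empty or a continuous image of $\N^\N$. Borel sets and their projections are analytic, and analytic subsets of $\R$ are Lebesgue measurable \cite{Kec}. Lebesgue measure is written $|\cdot|$.

A \textit{path} is a Lipschitz map $\gamma$ from a compact interval into $X$. The length of the interval is its \textit{duration}. Its speed $\lim_{s\to0}\|\gamma(t+s)-\gamma(t)\|/|s|$ exists almost everywhere. For an analytic set $E$, the integrals of the speed over $\gamma^{-1}(E)$ and over its complement are denoted by $\ell(\gamma\cap E)$ and $\ell(\gamma\setminus E)$. Their sum is the length $\ell(\gamma)$.

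We refer to \cite{Gor} for the classes ACG and ACG$_*$ of generalized absolutely continuous functions on an interval. Both are vector spaces of continuous functions that contain the Lipschitz functions. Beyond this, we need only the following.

\begin{fact}[{\cite[Corollary 6.19, Theorems 6.25 and 9.17]{Gor}}]\label{acg}
Let $u:[0,1]\to\R$.

{\rm(1)} If $u$ is ACG$_*$, then it is ACG, it is differentiable almost everywhere, and $u(1)-u(0)=\int_0^1u'(t)\,dt$ in the sense of Henstock--Kurzweil.

{\rm(2)} If $u$ is ACG and its upper right Dini derivative is nonpositive almost everywhere, then $u$ is nonincreasing.
\end{fact}

We write $\PACG(X)$ (respectively, $\PACG_*(X)$) for the class of functions $f:X\to\R$ such that $f\circ\gamma$ is ACG (respectively, ACG$_*$) for every path $\gamma$. Both classes contain the locally Lipschitz functions.

Let $f:X\to{]}{-\infty},+\infty]$ be finite at $x$. Its \textit{Fr\'echet subdifferential} $\del_Ff(x)$ and its \textit{Hadamard subdifferential} $\del_Hf(x)$ consist of the $x^*\in X^*$ that satisfy, respectively,
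\begin{gather*}
\liminf_{u\to0}\frac{f(x+u)-f(x)-\la x^*,u\ra}{\|u\|}\ge0,\\
\liminf_{t\searrow0,\ u'\to u}\frac{f(x+tu')-f(x)}{t}\ge\la x^*,u\ra\quad\text{for all }u\in X.
\end{gather*}
Both sets are empty where $f$ is infinite. The symbol $\del$ stands for either of them. If $h$ is $C^1$ near $x$, then $\del(f+h)(x)=\del f(x)+h'(x)$. If a path $\gamma$ is differentiable at an interior time $t$, the definitions give
\begin{equation}\label{chain}
x^*\in\del f(\gamma(t))\ \Longrightarrow\ \la x^*,\gamma'(t)\ra\in\del_F(f\circ\gamma)(t).
\end{equation}
For any function $u$ of one real variable, $\del_Fu(t)$ has at most one element for all but countably many $t$. Indeed, if a rational $q$ lies strictly between two of its elements, then $t$ is a strict local minimum of $s\mapsto u(s)-qs$, and strict local minima form a countable set.

\begin{fact}[{\cite[Chapter 5]{BL}, \cite[Chapter II]{DGZ}}]\label{geom}
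Let $Y$ be a separable reflexive space.

{\rm(1)} Paths in $Y$ are differentiable almost everywhere.

{\rm(2)} Each nonempty bounded closed convex subset of $Y$ is the closed convex hull of its strongly exposed points.

{\rm(3)} $Y^*$ has an equivalent locally uniformly rotund norm $|\cdot|_*\le\|\cdot\|$. For any continuous seminorm $\sigma$ on $Y^*$ and any $\theta>0$, the norm $(\sigma^2+\theta^2|\cdot|_*^2)^{1/2}$ is again locally uniformly rotund. It is therefore the dual of an equivalent norm on $Y$ that is $C^1$ away from the origin.
\end{fact}

We end this section with two approximation lemmas. The first is known with a loss of a constant factor in the Lipschitz constant (see \cite{HJ}). We give a proof because we need a factor close to one.

\begin{lemma}[Smoothing]\label{smooth}
Let $X$ be reflexive and let $\kappa>0$. Every $1$-Lipschitz function $\varphi$ on $X$ is a uniform limit of $(1+\kappa)$-Lipschitz functions of class $C^1$.
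\end{lemma}

\begin{proof}
By Fact \ref{geom}\,(3), there is a norm $N$, of class $C^1$ away from the origin, with $\|\cdot\|\le N\le(1+\kappa)\|\cdot\|$. Fix $\delta>0$, let $n=(\delta^2+N^2)^{1/2}$, and put
$$
l_i(x)=\varphi(p_i)+3\delta-n(x-p_i),\qquad u_i(x)=\varphi(p_i)-3\delta+n(x-p_i).
$$
Then $l_i\le\varphi+3\delta$ and $u_i\ge\varphi-3\delta$. The open sets $P_i=\{x:n(x-p_i)<2\delta\}$ cover $X$. On $P_i$ we have $l_i\ge u_i+2\delta$ and $|u_i-\varphi|\le3\delta$.

Choose a $1$-Lipschitz $C^1$ function $m_i$ on $\R$ with $|s|\le m_i(s)\le|s|+2^{-i}\delta$, and with $m_i(s)=|s|$ for $|s|\ge\delta$. Define
$$
s\vee_it=\tfrac12\big(s+t+m_i(s-t)\big),\qquad s\wedge_it=\tfrac12\big(s+t-m_i(s-t)\big).
$$
These operations are $1$-Lipschitz for the maximum norm on $\R^2$. Let $Q_i(x,t)=u_i(x)\wedge_i(l_i(x)\vee_it)$. For $x\in P_i$, we have $Q_i(x,t)=u_i(x)$ for all $t$. Hence the sequence of $(1+\kappa)$-Lipschitz $C^1$ functions
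$$
x\mapsto Q_1(x,Q_2(x,\dots,Q_k(x,0)\dots))
$$
is locally stationary. Let $h$ be its limit. If $c\ge3\delta$ and $|t-\varphi(x)|\le c$, then $|Q_j(x,t)-\varphi(x)|\le c+2^{-j}\delta$. Starting from an index $i$ with $x\in P_i$ and working outwards, we get $|h(x)-\varphi(x)|\le4\delta$.
\end{proof}

\begin{lemma}[Gluing]\label{glue}
Let $X$ be reflexive, let $\varphi:X\to\R$ be $K$-Lipschitz, and let $O$ be the union of open sets $O_\alpha$. For each $\alpha$, let $\mathcal F_\alpha$ be a family of $K$-Lipschitz functions on $X$ by which $\varphi$ can be uniformly approximated on $O_\alpha$. Then, for every $\delta>0$, there is a $(K+\delta)$-Lipschitz function $g$ with $|g-\varphi|\le\delta$ and the following property.

For each $x\in O$ there are finitely many $\varphi_j\in\mathcal F_{\alpha_j}$, with $x\in O_{\alpha_j}$, such that if these functions are $C^1$ near $x$, then so is $g$, and $g'(x)$ lies within $\delta$ of the convex hull of the $\varphi_j'(x)$.
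\end{lemma}

\begin{proof}
Using a smooth norm and separability, take Lipschitz $C^1$ functions $b_j:X\to[0,1]$, each with support in some $O_{\alpha_j}$, such that the interiors of the sets $\{b_j=1\}$ cover $O$. The functions $\theta_j=b_j\prod_{i<j}(1-b_i)$ form a locally finite partition of unity on $O$. Choose $\varphi_j\in\mathcal F_{\alpha_j}$ with $(1+\Lip\theta_j)|\varphi_j-\varphi|\le2^{-j}\delta$ on $O_{\alpha_j}$, and let $g=\varphi+\sum_j\theta_j(\varphi_j-\varphi)$.

This function is continuous, is within $\delta$ of $\varphi$, equals $\varphi$ outside $O$, and equals $\sum_j\theta_j\varphi_j$ on $O$. Near a point of $O$, only the finitely many $\theta_j$ whose support contains that point are involved, and
$$
g(x)-g(y)=\sum_j\theta_j(x)\big(\varphi_j(x)-\varphi_j(y)\big)+\sum_j\big(\theta_j(x)-\theta_j(y)\big)\big(\varphi_j(y)-\varphi(y)\big).
$$
This proves the assertion on $g'$ and shows that $g$ is locally $(K+\delta)$-Lipschitz on $O$. For the global bound, split a segment at its first and last points outside $O$.
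\end{proof}

\section{Links between paths in a set and paths near it}\label{near}

In this section, neighbourhoods are open. A path is \textit{short} if it is $1$-Lipschitz and has duration at most $1$. We write $\tin_U(\gamma)$ and $\tout_U(\gamma)$ for the measures of the sets of times that $\gamma$ spends inside and outside $U$. For a map $\varphi$ on $X$, the symbol $\Delta\varphi(\gamma)$ denotes its value at the end of $\gamma$ minus its value at the start.

The first lemma gives three ways of saying that a function grows at rate at most $\lambda$ near a set $A$. The set is arbitrary, and reflexivity is not needed.

\begin{lemma}[Growth near a set]\label{rate}
Let $A\subset X$, let $\varphi:X\to\R$ be Lipschitz and let $\lambda\ge0$. The following are equivalent.

{\rm(i)} There is $K>0$ such that, for every $\delta>0$, some neighbourhood $U$ of $A$ satisfies
$$
\Delta\varphi(\gamma)\le\lambda r+K\tout_U(\gamma)+\delta
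$$
for every short path $\gamma$, where $r$ is the duration of $\gamma$.

{\rm(ii)} For every $\mu>\lambda$ there is $\eta\in{]}0,1[$ with the following property. For every $r\in{]}0,1]$, there is a neighbourhood $U_r$ of $A$ such that $\tout_{U_r}(\gamma)\ge\eta r$ for every short path of duration $r$ with $\Delta\varphi(\gamma)>\mu r$.

{\rm(iii)} For all $\mu>\lambda$ and $\delta>0$ there is a neighbourhood $U$ of $A$ with the following property. For every short path $\gamma$ on $[0,1]$, the set $\gamma^{-1}(U)$ is covered, up to measure $\delta$, by the closed dyadic intervals $J$ such that $|J|\le\delta$ and $\Delta\varphi(\gamma|_J)\le\mu|J|$.

\smallbreak\noindent
If they hold, then for every $\delta>0$ some neighbourhood $U$ of $A$ satisfies
\begin{equation}\label{sharpform}
\Delta\varphi(\gamma)\le\lambda\tin_U(\gamma)+(\Lip\varphi)\tout_U(\gamma)+\delta\quad\text{for every short path }\gamma.
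\end{equation}
\end{lemma}

\begin{proof}
(i) $\Rightarrow$ (ii). Take $\eta=\min\{1/2,(\mu-\lambda)/(2K)\}$ and apply (i) with $\delta=(\mu-\lambda)r/2$.

\smallbreak
(ii) $\Rightarrow$ (iii). Fix $\tau=2^{-k}\le\delta$ with $k\ge0$. Put $V_0=X$ and, inductively,
\begin{gather*}
\rho_n(x)=\min\{\tau,\dist(x,X\setminus V_n)\},\\
V_{n+1}=V_n\setminus\bigcup_{r\in\{\tau,\tau/2,\tau/4,\dots\}}\{x\notin U_r:\rho_n(x)\le2r\},
\end{gather*}
with $\rho_0=\tau$. The removed sets are closed and miss $A$. They form a locally finite family in $V_n$, because $\rho_n$ is positive and continuous there. So each $V_n$ is a neighbourhood of $A$.

Let $\gamma$ be a short path on $[0,1]$. Let $\mathcal J_n$ consist of the maximal closed dyadic intervals $J$ with $|J|\le\tau$ and $\gamma(J)\subset V_n$. These intervals do not overlap, they cover $\gamma^{-1}(V_n)$, and each member of $\mathcal J_{n+1}$ lies in a member of $\mathcal J_n$. By maximality, $\rho_n\le2|J|$ on $\gamma(J)$ for $J\in\mathcal J_n$. Hence $\gamma(J)\cap V_{n+1}\subset U_{|J|}$.

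Call $J$ steep if $\Delta\varphi(\gamma|_J)>\mu|J|$. By (ii), the members of $\mathcal J_{n+1}$ inside a steep $J\in\mathcal J_n$ have total length at most $(1-\eta)|J|$. Thus the part of $\gamma^{-1}(V_n)$ not covered by non-steep members of $\mathcal J_0,\dots,\mathcal J_{n-1}$ has measure at most $(1-\eta)^n$. Take $U=V_n$ with $(1-\eta)^n\le\delta$.

\smallbreak
(iii) $\Rightarrow$ \eqref{sharpform} $\Rightarrow$ (i). The second implication is clear. For the first, let $K=\Lip\varphi$. We may assume $\lambda<K$. Take $U$ from (iii), with $\lambda<\mu<K$. Extend a short path on $[0,r]$ to $[0,1]$ by a constant, and consider the maximal intervals among those described in (iii). Let $H$ be the union of those contained in $[0,r]$. At most one of the others overlaps $[0,r]$, so $|H|\ge\tin_U(\gamma)-2\delta$. Therefore
$$
\Delta\varphi(\gamma)\le\mu|H|+K(r-|H|)\le\lambda\tin_U(\gamma)+K\tout_U(\gamma)+(\mu-\lambda)+2K\delta .
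$$
The last two terms can be made arbitrarily small.
\end{proof}

We call the least $\lambda$ with these properties the \textit{rate} of $\varphi$ near $A$, and denote it by $\varrho_A(\varphi)$. The least value exists by (ii), and it is at most $\Lip\varphi$.

\begin{lemma}[Calculus of rates]\label{calc}
{\rm(1)} $\varrho_A$ is a seminorm on the Lipschitz functions.

{\rm(2)} If $A=\bigcup_nA_n$, then $\varrho_A=\sup_n\varrho_{A_n}$.

{\rm(3)} Let $G$ be a Lipschitz map from $X$ to a Banach space $Y$, and let $\Psi:Y\to\R$ be Lipschitz and $C^1$. Then $\varrho_A(\Psi\circ G)\le\sup_{y\in Y}\varrho_A(\Psi'(y)\circ G)$.
\end{lemma}

\begin{proof}
(1) Positive homogeneity is clear. For subadditivity, add the inequalities (i) and intersect the neighbourhoods. For symmetry, reverse the paths.

(2) The rate increases with the set. For the reverse inequality, apply (iii) to $A_n$ with $2^{-n}\delta$, $n\ge1$, and take the union of the neighbourhoods.

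(3) Given $\kappa>0$, cover $X$ by countably many open balls $O_j$ such that, for suitable $y_j$, the function $(\Psi-\Psi'(y_j))\circ G$ is $\kappa$-Lipschitz on $O_j$. Taking $U=O_j$ in (i) shows that its rate near $A\cap O_j$ is at most $\kappa$. Now use (1) and (2), and let $\kappa\to0$.
\end{proof}

We shall twice need to impose countably many neighbourhoods at once, although their intersection need not be open. The following substitute is enough.

\begin{lemma}\label{label}
Let $(U_i)$ be neighbourhoods of $A$ and let $\rho>0$. There is a neighbourhood $U$ of $A$ such that, for every path $\gamma$, there are an index $i$ and a time $t$ with $\|\gamma(t)-p_i\|<\rho$ and $\gamma^{-1}(U)\subset\gamma^{-1}(U_i)$.
\end{lemma}

\begin{proof}
Let $B_i$ be the open ball with centre $p_i$ and radius $\rho$. Put $U=\bigcup_i(B_i\cap U_1\cap\dots\cap U_i)$. Given $\gamma$, take the least $i$ such that $\gamma$ meets $B_i$.
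\end{proof}

Fix $\eps\in{]}0,1]$. For an analytic set $E$ and an arbitrary set $A$, define
\begin{align*}
d^\eps_E(a,b)&:=\inf\{\ell(\gamma\setminus E)+\eps\,\ell(\gamma\cap E):\gamma\text{ is a path from }a\text{ to }b\},\\
D^\eps_A(a,b)&:=\sup\{d^\eps_U(a,b):U\text{ is a neighbourhood of }A\}.
\end{align*}
Both are metrics that lie between $\eps\|a-b\|$ and $\|a-b\|$, and both decrease when the set increases. In the definition of $D^\eps_A$, a nearly optimal neighbourhood may depend on the pair $(a,b)$. The central step is to remove this dependence.

\begin{proposition}[One neighbourhood for all endpoints]\label{key}
Let $X$ be separable and reflexive, let $A\subset X$, and let $\varphi:X\to\R$ be $1$-Lipschitz. The following are equivalent.

{\rm(a)} $\varphi(b)-\varphi(a)\le D^\eps_A(a,b)$ for all $a,b\in X$.

{\rm(b)} $\varrho_A(\varphi)\le\eps$.

{\rm(c)} For every $\delta>0$ there is a neighbourhood $U$ of $A$ such that $\varphi(b)-\varphi(a)\le(1+\delta)\,d^\eps_U(a,b)+\delta$ for all $a,b\in X$.
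\end{proposition}

\begin{proof}
Clearly (c) implies (a). Assume (b), and take $U$ from \eqref{sharpform} with $\lambda=\eps$ and with error $\eps\delta$. Parametrize a path from $a$ to $b$ by arc length and cut it into at most $\ell(\gamma)+1$ short paths. Then
$$
\varphi(b)-\varphi(a)\le\ell(\gamma\setminus U)+\eps\,\ell(\gamma\cap U)+\eps\delta\,(\ell(\gamma)+1),
$$
which gives (c).

It remains to prove that (a) implies (b). Let $Y=X\times\R$, with the sum norm, and let $G(x)=(x,\varphi(x))$. By Lemma \ref{calc}\,(1),
$$
\sigma(y^*):=\varrho_A(y^*\circ G)
$$
is a continuous seminorm on $Y^*$. Since $Y$ is reflexive, $\sigma$ is the support function of a bounded closed convex symmetric set $C\subset Y$. One may think of $C$ as the set of mean velocities of $G\circ\gamma$ for paths that stay very close to $A$. We must show that $\sigma(0,1)\le\eps$.

\smallbreak
\textit{First step: increments are close to $C$ in norm.} We claim that for every $\theta>0$ there is $M$ with the following property. For every $\delta>0$, some neighbourhood $U$ of $A$ satisfies
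\begin{equation}\label{normest}
\dist(\Delta G(\gamma),rC)\le\theta r+M\tout_U(\gamma)+\delta
\end{equation}
for every short path $\gamma$, where $r$ is its duration.

Let $N$ be the norm on $Y$ whose dual norm is $N^*=(\sigma^2+\theta^2|\cdot|_*^2)^{1/2}$, as in Fact \ref{geom}\,(3). Since $\sigma\le N^*\le\sigma+\theta\|\cdot\|$, its unit ball $B_N$ lies in $C+\theta B_Y$. Let $K$ be a Lipschitz constant of $G$ from $X$ to $(Y,N)$. For $\rho>0$, put
$$
\psi_i(x)=\big(\rho^2+N(G(x)-G(p_i))^2\big)^{1/2}.
$$
This $K$-Lipschitz function has the form $\Psi\circ G$, where $\Psi$ is $C^1$ and $\sigma(\Psi'(y))\le N^*(\Psi'(y))\le1$ for all $y$. So $\varrho_A(\psi_i)\le1$ by Lemma \ref{calc}\,(3). By \eqref{sharpform} and reversal of paths, there is a neighbourhood $U_i$ of $A$ such that
$$
|\Delta\psi_i(\gamma)|\le r+K\tout_{U_i}(\gamma)+\rho\quad\text{for every short path of duration }r.
$$

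Let $U$ be given by Lemma \ref{label}. For a short path on $[0,r]$, take $i$ and $t$ as in that lemma, so that $\psi_i(\gamma(t))\le(1+K)\rho$. Applying the last inequality on $[0,t]$ and on $[t,r]$, we get
$$
N(\Delta G(\gamma))\le\psi_i(\gamma(0))+\psi_i(\gamma(r))\le r+K\tout_U(\gamma)+(4+2K)\rho .
$$
Hence $\Delta G(\gamma)$ belongs to $rB_N+(K\tout_U(\gamma)+(4+2K)\rho)B_N$. For small $\rho$, this gives \eqref{normest} with $M=K\sup_{y\in B_N}\|y\|$.

\smallbreak
\textit{Second step: almost straight paths with a fixed velocity.} Suppose that $\sigma(0,1)>\eps$. By Fact \ref{geom}\,(2), $C$ has a strongly exposed point $y_0=(v,s_0)$ with $s_0>\eps$. Let $y^*$ be a functional of norm one that strongly exposes it, and put $m=\sigma(y^*)$. Since $0\in C$ and $y_0\ne0$, we have $m>0$.

Fix $\kappa>0$ with $\eps+35\kappa<s_0$. As $C$ is bounded and $y_0$ is strongly exposed, there is $L>0$ such that $\|y-y_0\|\le\kappa+L(m-\la y^*,y\ra)$ for all $y\in C$. Consequently, for $z\in Y$ and $t\ge0$,
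\begin{equation}\label{expose}
\|z-ty_0\|\le\kappa t+L\big(tm-\la y^*,z\ra\big)+(1+L)\dist(z,tC).
\end{equation}
Put $\theta=\kappa/(1+L)$ and let $M$ be given by the first step. Choose $\eta\in{]}0,1[$ with $\eta\le\kappa$ and $M\eta\le\theta$.

The rate of $y^*\circ G$ is $m$, so condition (ii) of Lemma \ref{rate} fails for $\lambda=\max\{0,m-\kappa/L\}$. Hence there is $r\in{]}0,1]$ such that, for \textit{every} neighbourhood $W$ of $A$, some short path $\gamma$ on $[0,r]$ satisfies
\begin{equation}\label{test}
\la y^*,\Delta G(\gamma)\ra>(m-\kappa/L)\,r\quad\text{and}\quad\tout_W(\gamma)<\eta r .
\end{equation}
Let $U$ satisfy \eqref{normest} with $\delta=\theta r/2$. Suppose that $W\subset U$ and that $\gamma$ satisfies \eqref{test}. Apply \eqref{expose} and \eqref{normest} on $[0,t]$ and on $[t,r]$, and add. For all $t\in[0,r]$, we obtain
\begin{multline}\label{straight}
\|\Delta G(\gamma|_{[0,t]})-ty_0\|+\|\Delta G(\gamma|_{[t,r]})-(r-t)y_0\|\\
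\le\kappa r+\kappa r+(1+L)(\theta r+M\eta r+2\delta)\le5\kappa r .
\end{multline}

\smallbreak
\textit{Third step: conclusion.} For each $i$, let $Z_i$ be a finite $\kappa r$-net of the segment $p_i+[-r,r]v$. By (a), there is a neighbourhood $V_i$ of $A$ such that
$$
\varphi(b)-\varphi(a)\le d^\eps_{V_i}(a,b)+\kappa r\quad\text{for all }a,b\in Z_i .
$$
Apply Lemma \ref{label} to $(V_i)$ with $\rho=\kappa r$, and call the resulting neighbourhood $V$. Let $\gamma$ satisfy \eqref{test} for $W=U\cap V$. There are $i$ and $t$ with $\|\gamma(t)-p_i\|<\kappa r$ and $\tout_{V_i}(\gamma)<\eta r$. By \eqref{straight}, the points $\gamma(0)$ and $\gamma(r)$ lie within $7\kappa r$ of $Z_i$. Since $\varphi$ and $d^\eps_{V_i}$ are $1$-Lipschitz in each variable,
$$
\Delta\varphi(\gamma)\le d^\eps_{V_i}(\gamma(0),\gamma(r))+29\kappa r\le(\eps+\eta+29\kappa)\,r\le(\eps+30\kappa)\,r .
$$
But \eqref{straight} with $t=r$ gives $\Delta\varphi(\gamma)\ge(s_0-5\kappa)r$. This contradicts the choice of $\kappa$.
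\end{proof}

\begin{theorem}[Outer regularity]\label{outer}
Let $X$ be separable and reflexive, let $E\subset X$ be analytic and let $\eps\in{]}0,1]$. Then $D^\eps_E=d^\eps_E$.
\end{theorem}

\begin{proof}
We omit the superscript $\eps$. The inequality $D_E\le d_E$ is clear. Fix $a,b\in X$.

\smallbreak
\textit{First step: if $A_n$ increases to $A$, then $D_{A_n}(a,b)$ decreases to $D_A(a,b)$.} The decreasing limit $D$ of the metrics $D_{A_n}$ is a metric, and $D\ge D_A$. The $1$-Lipschitz function $\varphi=D(a,\cdot)$ satisfies condition (a) of Proposition \ref{key} for each $A_n$. So $\varrho_{A_n}(\varphi)\le\eps$ for all $n$, and $\varrho_A(\varphi)\le\eps$ by Lemma \ref{calc}\,(2). By Proposition \ref{key} again, $D(a,b)=\varphi(b)-\varphi(a)\le D_A(a,b)$.

\smallbreak
\textit{Second step: if $K$ is compact, then $d_K(a,b)\le D_K(a,b)$.} Let $U_n=\{x:\dist(x,K)<1/n\}$. Choose paths $\gamma_n$ on $[0,1]$ from $a$ to $b$, with constant speeds $\ell_n$, such that
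$$
\ell_n\big(1-(1-\eps)|S_n|\big)\le D_K(a,b)+1/n,\quad\text{where }S_n=\gamma_n^{-1}(U_n).
$$
The $\ell_n$ are bounded. By reflexivity, we may pass to a subsequence for which $\ell_n\to\ell$ and $\gamma_n(t)\to\gamma(t)$ weakly for every $t$. Then $\gamma$ is an $\ell$-Lipschitz path from $a$ to $b$.

The set $S=\limsup_nS_n$ has measure at least $\limsup_n|S_n|$. For $t\in S$, a subsequence of $(\gamma_n(t))$ converges in norm to a point of $K$, so $\gamma(t)\in K$. Thus $d_K(a,b)\le\ell\,(1-(1-\eps)|S|)\le D_K(a,b)$.

\smallbreak
\textit{Third step.} We follow Choquet's argument (see \cite[Section 30]{Kec}). The empty set being trivial, let $E=\pi(\N^\N)$ with $\pi$ continuous, and let $c>D_E(a,b)$. By the first step, we can choose $n_1,n_2,\dots$ successively so that the sets
$$
A_k=\pi(\{\omega:\omega_i\le n_i\text{ for }i\le k\})
$$
satisfy $D_{A_k}(a,b)<c$. The set $K=\pi(\{\omega:\omega_i\le n_i\text{ for all }i\})$ is a compact subset of $E$.

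Every neighbourhood $U$ of $K$ contains some $A_k$. Otherwise there would be $\omega^k$ with $\omega^k_i\le n_i$ for $i\le k$ and $\pi(\omega^k)\notin U$. A diagonal subsequence would then converge to some $\omega$ with $\pi(\omega)\in K\setminus U$. It follows that $D_K(a,b)\le c$. By the second step, $d_E(a,b)\le d_K(a,b)\le c$.
\end{proof}

Outer regularity turns a bound that holds almost everywhere along paths into a bound that holds at every point, after an arbitrarily small change of the function.

\begin{theorem}[From pathwise to pointwise bounds]\label{approx}
Let $X$ be separable and reflexive, let $E\subset X$ be analytic and let $\eps\in{]}0,1]$. Let $\varphi:X\to\R$ be $1$-Lipschitz, and assume that, for every path $\gamma$,
\begin{equation}\label{pathwise}
|(\varphi\circ\gamma)'(t)|\le\eps\|\gamma'(t)\|\quad\text{for almost all }t\in\gamma^{-1}(E).
\end{equation}
Then, for every $\delta>0$, there is a $(1+\delta)$-Lipschitz function $h$ with $|h-\varphi|\le\delta$ that is $C^1$, with $\|h'\|\le\eps+\delta$, on a neighbourhood of $E$.
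\end{theorem}

\begin{proof}
By integration and differentiation along paths, \eqref{pathwise} is equivalent to
\begin{equation}\label{dlip}
\varphi(b)-\varphi(a)\le d^\eps_E(a,b)\quad\text{for all }a,b\in X.
\end{equation}
By Theorem \ref{outer}, the conditions of Proposition \ref{key} hold for $A=E$. Take $U$ as in (c), and put
$$
h_0(x)=\inf_{y\in X}\{\varphi(y)+(1+\delta)\,d^\eps_U(y,x)\}.
$$
Then $\varphi-\delta\le h_0\le\varphi$. The function $h_0$ is $(1+\delta)$-Lipschitz on $X$, and it is $(\eps+\delta)$-Lipschitz on each open ball contained in $U$.

Extend its restriction to such a ball to $X$ with the same constant, and apply Lemma \ref{smooth}. We see that, on this ball, $h_0$ is a uniform limit of $(\eps+2\delta)$-Lipschitz $C^1$ functions on $X$. Lemma \ref{glue} now gives the result, with $3\delta$ in place of $\delta$.
\end{proof}

\section{Links between determination and representation}\label{links}

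Recall that $\del$ is the Fr\'echet or the Hadamard subdifferential. The first theorem makes no assumption on the function.

\begin{theorem}[Exact ambiguity of a set of subgradients]\label{error}
Let $X$ be separable and reflexive, let $f:X\to{]}{-\infty},+\infty]$, and let $T\subset\del f$ have analytic domain $E$. For all $\eps\in{]}0,1]$ and $a,b\in X$,
$$
\sup\{h(b)-h(a):\Lip h\le1,\ T\subset\del(f+h)+\eps B_{X^*}\}=d^\eps_E(a,b).
$$
\end{theorem}

\begin{proof}
Let $h$ be as on the left-hand side, and let $\gamma$ be a path. For almost every $t\in\gamma^{-1}(E)$, both $\gamma$ and $h\circ\gamma$ are differentiable at $t$, and $\del_F(f\circ\gamma)(t)$ has at most one element. For such a $t$, take $x^*\in T(\gamma(t))$ and $y^*\in\del(f+h)(\gamma(t))$ with $\|y^*-x^*\|\le\eps$. By \eqref{chain}, the numbers
$$
\la x^*,\gamma'(t)\ra\quad\text{and}\quad\la y^*,\gamma'(t)\ra-(h\circ\gamma)'(t)
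$$
both belong to $\del_F(f\circ\gamma)(t)$, so they are equal. Thus $h$ satisfies \eqref{pathwise}, and hence \eqref{dlip}. This proves one inequality.

For the other, let $0<\eps'<\eps$ and $0<\delta<\eps-\eps'$. The function $\varphi=d^{\eps'}_E(a,\cdot)$ satisfies \eqref{dlip}, and hence \eqref{pathwise}, with $\eps'$ in place of $\eps$. Let $h$ be the function given by Theorem \ref{approx}, divided by $1+\delta$. It is $1$-Lipschitz, and it is $C^1$ with $\|h'\|\le\eps$ near $E$. Therefore $T\subset\del(f+h)+\eps B_{X^*}$. Moreover,
$$
(1+\delta)\big(h(b)-h(a)\big)\ge d^{\eps'}_E(a,b)-2\delta\ge(\eps'/\eps)\,d^\eps_E(a,b)-2\delta .
$$
Let $\delta\to0$ and then $\eps'\to\eps$.
\end{proof}

\begin{theorem}[Stable determination is equivalent to representation]\label{main}
Let $X$ be separable and reflexive, let $f\in\PACG_*(X)$, and let $T\subset\del f$ have analytic domain $E$. The following are equivalent.

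\smallbreak{\rm(a)} For all $\eps\ge0$ and $g\in\PACG(X)$, the inclusion $T\subset\del g+\eps B_{X^*}$ implies that $g-f$ is $\eps$-Lipschitz.

\smallbreak{\rm(b)} Every $1$-Lipschitz function $h$ with $T\subset\del(f+h)+\frac12B_{X^*}$ is $\frac12$-Lipschitz.

\smallbreak{\rm(c)} For all $a,b\in X$ and $L>\|b-a\|$, there is an $L$-Lipschitz path $\gamma:[0,1]\to X$ from $a$ to $b$ such that $T(\gamma(t))\ne\emptyset$ for almost all $t$.

\smallbreak\noindent
Along every path as in {\rm(c)}, and for every choice of $x^*(t)\in T(\gamma(t))$, one has
\begin{equation}\label{formula}
f(b)-f(a)=\int_0^1\la x^*(t),\gamma'(t)\ra\,dt
\end{equation}
in the sense of Henstock--Kurzweil.
\end{theorem}

The paths in (c) are recognized from $T$ alone, so \eqref{formula} does compute $f$ from the data. In view of (b), condition (a) is unchanged if $\PACG(X)$ is replaced by $\PACG_*(X)$ or, when $f$ is Lipschitz, by the class of Lipschitz functions.

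\begin{proof}
Let $\gamma$ be as in (c). By Fact \ref{acg}\,(1) and \eqref{chain}, we have $(f\circ\gamma)'(t)=\la x^*(t),\gamma'(t)\ra$ almost everywhere, and \eqref{formula} follows.

\smallbreak
(c) $\Rightarrow$ (a). Let $g$ be as in (a) and $\gamma$ as in (c). By \eqref{chain}, the lower right Dini derivative of $g\circ\gamma$ is at least $(f\circ\gamma)'-\eps L$ almost everywhere. By Fact \ref{acg}\,(2), the function $t\mapsto(f-g)(\gamma(t))-\eps Lt$ is nonincreasing. So $(f-g)(b)-(f-g)(a)\le\eps L$, and we let $L$ decrease to $\|b-a\|$.

\smallbreak
(a) $\Rightarrow$ (b). Take $g=f+h$.

\smallbreak
(b) $\Rightarrow$ (c). By Theorem \ref{error}, $d^{1/2}_E(x,y)\le\frac12\|x-y\|$ for all $x,y$. This says that the infimum of $\ell(\gamma)+\ell(\gamma\setminus E)$ over the paths from $x$ to $y$ is $\|x-y\|$. Leaving aside the trivial case $X=\{0\}$, we deduce the following.

\smallbreak
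$(*)$ \textit{If $\|x-y\|<L'(t-s)$, there is an $L'$-Lipschitz path on $[s,t]$ from $x$ to $y$ that spends more than half of its time in $E$.}
\smallbreak

For $x\ne y$, take a nearly optimal path and give it constant speed. For $x=y$, apply this on the two halves of $[s,t]$, going to a nearby point and back.

Choose $\|b-a\|=L_0<L_1<\dots<L$. Let $\gamma_0$ be the affine path from $a$ to $b$, and let $K_0=\emptyset$. Suppose that $\gamma_n$ is an $L_n$-Lipschitz path from $a$ to $b$ and that $K_n\subset\gamma_n^{-1}(E)$ is compact. On each component of ${]}0,1{[}\setminus K_n$, replace $\gamma_n$ by a path with the same endpoints, given by $(*)$ with $L'=L_{n+1}$. The new path $\gamma_{n+1}$ is $L_{n+1}$-Lipschitz and agrees with $\gamma_n$ on $K_n\cup\{0,1\}$. By inner regularity, there is a compact set $K_{n+1}$ with
$$
K_n\subset K_{n+1}\subset\gamma_{n+1}^{-1}(E),\qquad1-|K_{n+1}|\le\tfrac12(1-|K_n|).
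$$
The $L$-Lipschitz paths $\gamma_n$ are eventually stationary at each point of $\bigcup_nK_n$. This set has full measure, so it is dense. The paths therefore converge uniformly, and their limit satisfies (c).
\end{proof}

We now show that reflexivity is necessary. The closed groups used below are modelled on the complete Erd\H os space \cite{Erd}.

\begin{fact}[{Kadec--Pe\l czy\'nski; \cite[Theorem 1.5.6]{AK}}]\label{kp}
A bounded subset of a Banach space that is bounded away from the origin and is not relatively weakly compact contains a basic sequence.
\end{fact}

\begin{theorem}[Determination without representation]\label{converse}
Every separable nonreflexive Banach space $X$ contains an $F_\sigma$ set $E$ with the following properties.

{\rm(1)} $\ell(\gamma\cap E)=0$ for every path $\gamma$.

{\rm(2)} If $g:X\to\R$ is continuous, $\eps\ge0$, and $0\in\del_Fg(x)+\eps B_{X^*}$ for all $x\in E$, then $g$ is $\eps$-Lipschitz.

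\smallbreak\noindent
Consequently, a separable Banach space is reflexive if and only if {\rm(a)} implies {\rm(c)} in Theorem \ref{main}, with $\del=\del_F$, for every Lipschitz $f$ and every $T\subset\del_Ff$ with analytic domain.
\end{theorem}

\begin{proof}
Let $Q=\{p_i:i\ge1\}$. For $v\in Q$ and $k\ge1$ with $\|v\|>1/k$, Fact \ref{kp} gives a basic sequence $(u_j)$ with $\|u_j-v\|\le1/k$. Let $u_j^*$ and $P_n$ be its coordinate functionals and partial sum projections, defined on its closed linear span $Z$. The set
$$
F_{v,k}=\{z\in Z:\la u_j^*,z\ra\in2^{-j}\mathbb Z\text{ for all }j\}
$$
is closed. Let $E$ be the union of all the sets $a+F_{v,k}$ with $a\in Q$.

\smallbreak
(1) Let $\gamma$ be a path, let $S=\gamma^{-1}(a+F_{v,k})$ and let $x^*\in X^*$. On the compact set $S$, the functions $w_n(t)=\la x^*,P_n(\gamma(t)-a)\ra$ are locally constant. They are equi-Lipschitz, because the $P_n$ are uniformly bounded, and they converge pointwise to $w(t)=\la x^*,\gamma(t)-a\ra$.

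Extend $w_n$ and $w$ affinely across the gaps of $S$. Then $w_n'\to w'$ weak$^*$ in $L^\infty$, and $w_n'=0$ almost everywhere on $S$. Hence $(x^*\circ\gamma)'=0$ almost everywhere on $S$. The speed of $\gamma$ is almost everywhere the supremum of $|(x^*\circ\gamma)'|$ over a countable norming subset of $B_{X^*}$. So it vanishes almost everywhere on $S$. A countable union gives (1).

\smallbreak
(2) Fix $a,v\in Q$ with $v\ne0$, and fix $\kappa>0$. Let $k>1/\|v\|$ be so large that $g$ is bounded within distance $1/k$ of the segment $[a,a+v]$. Consider the closed subset
$$
M=\Big\{\xi\in\ell_1:\xi_j\ge0,\ \xi_j\in2^{-j}\mathbb Z,\ \sum_j\xi_j\le1\Big\}
$$
of $\ell_1$, and the continuous map $z(\xi)=a+\sum_j\xi_ju_j$ from $M$ into $E$. Put $\lambda=\eps(\|v\|+1/k)+2\kappa$ and
$$
\Phi(\xi)=g(z(\xi))+\lambda\sum_j\xi_j .
$$
This function is continuous and bounded on $M$. By Ekeland's variational principle, there is $\xi\in M$ such that $\Phi(\xi)\ge\Phi(0)$ and $\Phi(\xi')\le\Phi(\xi)+\kappa\|\xi'-\xi\|_1$ for all $\xi'\in M$.

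Suppose that $\sum_j\xi_j<1$. For large $j$, adding $2^{-j}$ to the $j$th coordinate of $\xi$ gives a point $\xi'\in M$. Since $g$ has a Fr\'echet subgradient of norm at most $\eps$ at $z(\xi)$,
$$
\Phi(\xi')-\Phi(\xi)\ge2^{-j}\big(\lambda-\eps\|u_j\|-o(1)\big)\ge2^{-j}\big(2\kappa-o(1)\big)
$$
as $j\to\infty$. This is impossible, so $\sum_j\xi_j=1$. It follows that $\|z(\xi)-(a+v)\|\le1/k$ and $g(z(\xi))\ge g(a)-\lambda$. Letting $k\to\infty$ and $\kappa\to0$, we get $g(a+v)\ge g(a)-\eps\|v\|$. By density, this holds for all $a,v\in X$, which proves (2).

\smallbreak
For the last assertion, take $f=0$ and $T=E\times\{0\}$. Members of $\PACG(X)$ are continuous, since a convergent sequence has a subsequence lying, with its limit, on a polygonal path of finite length. So (a) holds by (2), while (c) fails by (1). The reflexive case is Theorem \ref{main}.
\end{proof}

\section{Examples, comments and variants}\label{examples}

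In this section, $X$ is separable and reflexive.

\subsection{Whole subdifferentials}

If $f$ is continuous, then $\del_Ff$ is the Borel subset
$$
\bigcap_k\bigcup_n\big\{(x,x^*):f(x+u)-f(x)\ge\la x^*,u\ra-\|u\|/k\text{ whenever }\|u\|\le1/n\big\}
$$
of $X\times X^*$. Its domain is therefore analytic, and Theorem \ref{main} applies to $T=\del_Ff$ for every $f\in\PACG_*(X)$. In a Hilbert space it also applies to the proximal subdifferential, whose graph is $F_\sigma$. Benoist's functions \cite{Ben} are an extreme case in which (c) fails, since their proximal subdifferential has countable domain.

Condition (b) can be checked without exhibiting any path. For instance, the mean value estimates of Lindenstrauss--Preiss--Ti\v ser \cite[Chapters 13 and 16]{LPT} give the following. If $f$ and $h$ are Lipschitz on a separable Hilbert space, then $\Lip h$ is the supremum of $\|h'(x)\|$ over the points where both functions are Fr\'echet differentiable. This yields (b) for $T=\del_Ff$, and Theorem \ref{main} converts it into \eqref{formula}.

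\subsection{Stability and paths}\label{sharp}

Bare uniqueness does not imply (c). Let $S\subset\R^2$ be a Borel set that meets every path in length zero and whose first projection is $\R$. One may take countably many translates of a suitably rotated four-corner Cantor set. Put $E=(\mathbb Q\times\R)\cup S$ and $T=E\times\{0\}$.

A Lipschitz function $g$ with $T\subset\del g$ is constant on each rational vertical line, so $g(x_1,x_2)=u(x_1)$. The subgradients on $S$ give $0\in\del_Fu(t)$ for every $t$, so $g$ is constant. However, along any path, $\gamma_1'=0$ almost everywhere on $\gamma^{-1}(E)$. Thus $\ell(\gamma\setminus E)\ge|b_1-a_1|$ for every path from $a$ to $b$.

Segments do not suffice either. The union $E$ of the circles in the Euclidean plane with rational centres and radii satisfies $d^\eps_E(a,b)=\eps\|b-a\|$. So (a)--(c) hold for $f=0$ and $T=E\times\{0\}$. Yet $E$ meets every line in a countable set.

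There is a variant of Theorem \ref{main} in which no rate of stability is prescribed. Let $f$ be Lipschitz and fix $a,b$. By Theorem \ref{error}, the left-hand side of \eqref{intro1} tends to $0$ with $\eps$ if and only if there are paths $\gamma_n$ from $a$ to $b$ with $\ell(\gamma_n\setminus E)\to0$. In that case, by \eqref{chain},
$$
f(b)-f(a)=\lim_n\int_{\gamma_n^{-1}(E)}\la x_n^*(t),\gamma_n'(t)\ra\,dt,\qquad x_n^*(t)\in T(\gamma_n(t)).
$$

\subsection{Existence of approximate antiderivatives}

So far, $T$ was known to come from a function. Existence criteria go back to cyclic monotonicity \cite{Roc}; for Clarke subdifferentials of nonconvex functions, see \cite{BMW,DGP,BDQ}. The next criterion allows the domain to be any analytic set.

\begin{theorem}[A cyclic criterion]\label{cyclic}
Let $X$ be separable and reflexive, let $E\subset X$ be analytic, and let $T:E\to X^*$ be bounded and norm continuous. The following are equivalent.

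{\rm(a)} There is $K$ such that, for every closed path $\gamma$,
$$
\int_{\gamma^{-1}(E)}\la T(\gamma(t)),\gamma'(t)\ra\,dt\le K\,\ell(\gamma\setminus E).
$$

{\rm(b)} There is $K'$ such that, for every $\eps>0$, some $K'$-Lipschitz function $g$ on $X$ is $C^1$ on a neighbourhood of $E$ and satisfies $\|g'(x)-T(x)\|\le\eps$ for all $x\in E$.
\end{theorem}

\begin{proof}
For (b) $\Rightarrow$ (a), integrate $(g\circ\gamma)'$ over a closed path and let $\eps\to0$.

Assume (a). We may suppose that $K>0$ and $K\ge\sup_E\|T\|$. Put
$$
c(\gamma)=\int_{\gamma^{-1}(E)}\la T(\gamma(t)),\gamma'(t)\ra\,dt+K\,\ell(\gamma\setminus E).
$$
Then $c(\gamma)\le K\ell(\gamma)$, and reversing paths in (a) shows that $c\ge0$ on closed paths. Hence the infimum $f(x)$ of $c$ over the paths from $0$ to $x$ is finite, and $\Delta f(\gamma)\le c(\gamma)$ for every path. So $f$ is $K$-Lipschitz. Applying the last inequality to subpaths in both directions, we find that $(f\circ\gamma)'=\la T\circ\gamma,\gamma'\ra$ almost everywhere on $\gamma^{-1}(E)$.

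Let $0<\eps\le K$. For $z\in E$, choose an open ball $O_z$ around $z$ such that $\|T-T(z)\|\le\eps$ on $E\cap O_z$. Apply Theorem \ref{approx} to the function $(f-T(z))/(2K)$ and the set $E\cap O_z$. It shows that $f$ is a uniform limit of $4K$-Lipschitz functions that are $C^1$ near $E\cap O_z$, with derivative within $2\eps$ of $T(z)$ there. At each $x\in E\cap O_z$, this derivative is within $3\eps$ of $T(x)$. Lemma \ref{glue}, with $\delta=\eps$, gives a $5K$-Lipschitz function $g$ that is $C^1$ near $E$ and satisfies $\|g'-T\|\le4\eps$ on $E$.
\end{proof}

\subsection{Purely unrectifiable sets}\label{pu}

Let $E\subset X$ be analytic and \textit{purely unrectifiable}, that is, $\ell(\gamma\cap E)=0$ for every path. Then $d^\eps_E(a,b)=\|b-a\|$ for all $\eps$. By Theorem \ref{outer} and Proposition \ref{key}, every Lipschitz function has rate zero near $E$.

Let $x^*\in X^*$ and $\alpha,\delta>0$, and apply Lemma \ref{rate}\,(iii) to $\varphi=x^*$ with $0<\mu<\alpha$. We obtain an open set $U\supset E$ such that
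$$
|\gamma^{-1}(U)|\le\delta
$$
for every $1$-Lipschitz path on $[0,1]$ with $\la x^*,\gamma'\ra\ge\alpha$ almost everywhere. Indeed, such a path has none of the intervals described in (iii). In $\R^n$, this is the uniform pure unrectifiability announced by M\'ath\'e.

By Theorem \ref{error}, subgradients known up to a positive error on such a set do not restrict the increments of a $1$-Lipschitz perturbation at all. In a separable nonreflexive space, by Theorem \ref{converse}, subgradients on a purely unrectifiable set can determine the function stably.

\end{document}
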